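# Online Stability, Well-Posedness, and Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batch learning, $CV_{loo}$ stability of Empirical Risk Minimization (ERM) characterizes consistency, whether or not the solution is unique. Poggio, Voinea and Rosasco introduced an online counterpart, $CV_{on}$ stability, and studied it for stochastic gradient descent [1]. In this note we ask whether ERM itself is $CV_{on}$ stable. For the zero–one loss, a class of VC dimension $d$, any distribution and the usual ways of breaking ties, we show that it is if and only if risk minimization is well-posed. More precisely, the asymptotic instability lies almost surely between $D/(40d)$ and $D$, where $D$ is the diameter of the set of risk minimizers. The upper bound is attained, and the lower bound is optimal up to the constant.

**Contents**

1. Learning, Well-Posedness and Stability
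2. Stability and ERM

A. Remarks: assumptions
B. Ties, Local Changes and Gaps

## 1 Learning, Well-Posedness and Stability

We first fix notation and recall what is known.

### 1.1 Basic Setting

The examples $z_0,z_1,\dots$ are drawn independently from a probability measure $\rho$ on $Z$, and $S_n=(z_0,\dots,z_{n-1})$. The loss $V(f,z)$ takes values in $\{0,1\}$, and we identify a hypothesis $f$ with the function $f(z)=V(f,z)$. The hypothesis space $\mathcal H$ is then a class of binary functions. We assume that it has VC dimension at most $d$, with $1\le d<\infty$. To avoid questions of measurability, we take it countable. Nothing is assumed about $\rho$. We write

$$I(f)=\int f\,d\rho,\qquad I^*=\inf_{\mathcal H}I,\qquad L_n(f)=\sum_{i<n}f(z_i),\qquad \|f-g\|=\rho(f\ne g),$$

and $B(p,\delta)=\{f\in\mathcal H:\|f-p\|\le\delta\}$. For binary functions,

$$\rho(f=1,\ g=0)=\tfrac12\big(\|f-g\|+I(f)-I(g)\big).\tag{1}$$

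**Example 1.** In classification, $z=(x,y)$ and the loss of a classifier is the indicator that it mislabels $x$. With two labels, $\|f-g\|$ is the probability that the two classifiers disagree.

### 1.2 ERM as an Online Algorithm

An *ERM* is a sequence of measurable maps $S_n\mapsto f_n\in\arg\min_{\mathcal H}L_n$. In the terminology of [1], it is an online algorithm with memory.

We call an ERM *conservative* if there is a function $\pi:\mathcal H\to[0,1)$ such that $f_n$ always minimizes $J_n=L_n+\pi$, and $f_{n+1}=f_n$ whenever $f_n$ minimizes $J_{n+1}$. Since $L_n$ is integer valued, $\pi$ only breaks ties.

**Example 2.** Keeping the current hypothesis for as long as it minimizes the empirical risk is conservative, with $\pi=0$. Returning the first minimizer in a fixed enumeration $h_1,h_2,\dots$ of $\mathcal H$ is conservative, with $\pi(h_j)=1-1/j$. The second algorithm is also symmetric.

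### 1.3 Well-Posedness

Set

$$D(\eta)=\operatorname{diam}\{f\in\mathcal H: I(f)\le I^*+\eta\},\qquad D=\lim_{\eta\downarrow0}D(\eta).$$

The problem is *well-posed* if $D=0$, that is, if all minimizing sequences have a common limit in $L^1(\rho)$.

The closure $\overline{\mathcal H}$ of a VC class in $L^1(\rho)$ is compact and consists of binary functions. Hence the set $M=\{f\in\overline{\mathcal H}:I(f)=I^*\}$ is nonempty and compact, and $D=\operatorname{diam}M$.

### 1.4 Stability and Uniqueness

Batch stability does not require uniqueness. $CV_{loo}$ stability of ERM is equivalent to consistency [2], and so holds on every VC class. Caponnetto and Rakhlin [3] prove more for Donsker classes: the diameter of the set of almost-minimizers of the empirical risk tends to zero in probability. Thus a new example is unlikely to move the solution far, even when $D>0$. Sharp bounds of this kind for Gaussian processes are given in [4].

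For *finite* classes, uniqueness is known to affect the rate. Kutin and Niyogi [5] show that with one risk minimizer, ERM is unstable with exponentially small probability. Rubinstein and Simma [6] show that with several, the probability is of order $n^{-1/2}$. Uniqueness also governs the stability of $k$-means on a finite domain when the whole sample is redrawn [7]. These results concern one sample size at a time. Ross and Bagnell [8] consider online stability over all data sequences, and relate it to regret.

$CV_{on}$ stability is different: it concerns all large $n$ along a typical sample path. For an infinite class, neither of its implications with well-posedness is evident. If $D>0$, ERM might travel through a continuum of minimizers in ever smaller steps. If $D=0$, then $D(\eta)$ may tend to zero arbitrarily slowly, and hypotheses arbitrarily close to the solution may still, collectively, correct every one of its errors.

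## 2 Stability and ERM

For an online algorithm, let

$$\Delta_n=\mathbb E_{z_n}\big[V(f_n,z_n)-V(f_{n+1},z_n)\,\big|\,S_n\big].$$

**Definition.** The algorithm is *$CV_{on}$ stable* if there are numbers $\beta_n\to0$ such that, almost surely, $0\le\Delta_n\le\beta_n$ for all large $n$.

This is the definition of [1], except that we allow $\Delta_n=0$. For a binary loss this value occurs whenever the leader is ahead by two errors. The index from which the bound holds may depend on the sample path, as it does in the argument for SGD in [1].

If $g$ minimizes $L_n$, then $L_n(g)\le L_n(f_{n+1})$ and $L_{n+1}(f_{n+1})\le L_{n+1}(g)$, so $f_{n+1}(z_n)\le g(z_n)$. Applying this to both $f_n$ and $g$, we see that every ERM satisfies

$$\Delta_n\ge\rho(f_n=1,\ g=0)\ge0\qquad\text{for all }g\in\arg\min L_n.\tag{2}$$

So ERM is $CV_{on}$ stable exactly when $\Delta_n\to0$ almost surely. (Given this convergence, choose increasing $n_k$ with $\mathbb P(\sup_{n\ge n_k}\Delta_n>1/k)\le2^{-k}$, and put $\beta_n=1/k$ for $n_k\le n<n_{k+1}$.)

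**Theorem 1.** *For every conservative ERM, almost surely,*

$$\frac{D}{40d}\ \le\ \limsup_{n\to\infty}\Delta_n\ \le\ D.$$

*Moreover, the following are equivalent:*

- *the algorithm is $CV_{on}$ stable;*
- *$\|f_{n+1}-f_n\|\to0$ almost surely;*
- *$f_n$ converges in $L^1(\rho)$ almost surely;*
- *the problem is well-posed.*

The two bounds are Theorems 2 and 3 below. Appendix A shows that they are sharp, and that the assumptions on ties, complexity and loss are all needed.

### 2.1 Setting and Preliminary Facts

We use four standard results.

**(F1)** On $k$ points, $\mathcal H$ has at most $(k+1)^d$ traces, and at most $(ek/d)^d$ if $k\ge d$ [9, Ch. 13].

**(F2)** For $0<\delta\le1$ and any probability measure, $\mathcal H$ contains an $L^1$ $\delta$-net of size at most $e(d+1)(2e/\delta)^d$ [10].

**(F3)** Suppose a countable class of binary functions has at most $K$ traces on any $m$ points. For $m$ i.i.d. points $x_i$,
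$$\mathbb P\Big(\sup_g\Big|\sum_i\big(g(x_i)-\mathbb Eg(x_i)\big)\Big|>t\Big)\le8Ke^{-t^2/(32m)}$$
[9, Thm. 12.5].

**(F4)** There is a universal $C_0$ such that for $m$ independent points, not necessarily identically distributed,
$$\mathbb E\sup_{f\in\mathcal H}\Big|\sum_i\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|\le C_0\sqrt{dm}.$$
This follows from symmetrization, Dudley's entropy bound [11, §§2.2–2.3] and (F2).

Let $G_n$ be the event that, for all $f,g\in\mathcal H$,

$$|L_n(f)-nI(f)|\le\sqrt n\log n,\qquad \sum_{i<n}|f(z_i)-g(z_i)|\le n\|f-g\|+\sqrt n\log n .$$

By (F1), (F3) and the Borel–Cantelli lemma, almost surely $G_n$ holds for all large $n$. Define

$$A_n=\{g\in\mathcal H:L_n(g)\le\min L_n+1\},\qquad \eta_n=\frac{3\log n}{\sqrt n},\qquad r_n=16\,n^{-1/(600d)}.$$

Then, almost surely, for all large $n$,

$$I(g)\le I^*+\eta_n\qquad\text{for all }g\in A_n.\tag{3}$$

We also need three lemmas, proved in Appendix B. The first is a form of the transience of random walk in dimension three: eventually, ties occur in at most two independent directions.

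**Lemma 1.** *Almost surely, the following hold for all large $n$.*

*(a) $A_n$ does not contain five functions at pairwise distances greater than $r_n$.*

*(b) For any $g_0,\dots,g_3\in A_n$, one of the three sets $U_j=\{g_0=1,\ g_j=0\}$, $j=1,2,3$, is contained in the union of the other two, up to a set of measure at most $r_n$.*

The second lemma says that the best hypotheses in a small ball can correct few errors of its centre, even collectively. For $p\in\mathcal H$, let

$$Y_n(p,\delta)=\Big\{z:\ p(z)=1,\text{ and }g(z)=0\text{ for some }g\in B(p,\delta)\text{ with }J_n(g)<\inf_{B(p,\delta)}J_n+1\Big\}.$$

**Lemma 2.** *For $n\ge3$, $\delta\ge\log n/\sqrt n$ and $\epsilon>0$,*

$$\mathbb P\big(G_n\cap\{\rho(Y_n(p,\delta))\ge\epsilon\}\big)\le2e^{-\epsilon/(16\delta)}.$$

The third finds a gap in $M$, even when $M$ is connected. For $w,v\in M$, let $[w,v]$ be the set of $f\in M$ that agree with $w$ almost everywhere on $\{w=v\}$.

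**Lemma 3.** *Let $D>0$ and $\ell=D/(20d)$. There are $w,v\in M$ and a set $E\subseteq\{w\ne v\}$ with $\rho(E)>0$ such that every $f\in[w,v]$ with $\|f-w\|\le\ell$ equals $w$ almost everywhere on $E$.*

### 2.2 Stability of ERM

**Theorem 2.** *For every conservative ERM, almost surely, for all large $n$,*

$$\Delta_n\le D(\eta_n)+n^{-1/(700d)}.$$

*Proof.* Let $A_n'=\{g:J_n(g)<J_n(f_n)+1\}$. Since $L_n$ is integer valued and $0\le\pi<1$, we have $A_n'\subseteq A_n$. Put

$$W_n=\{z:\ f_n(z)=1,\text{ and }g(z)=0\text{ for some }g\in A_n'\}.$$

If $z_n\notin W_n$, then $f_n$ minimizes $J_{n+1}$, and so $f_{n+1}=f_n$. Hence $\Delta_n\le\rho(W_n)$.

For each large $n$, fix a deterministic $r_n$-net as in (F2). Its size is polynomial in $n$. Apply Lemma 2 with $\delta=2r_n$ and $\epsilon=r_n\log^2n$. By Borel–Cantelli, almost surely, for all large $n$,

$$\rho(Y_n(p,2r_n))\le r_n\log^2n\qquad\text{for every net point }p.\tag{4}$$

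By Lemma 1(a), there are $g_0=f_n,g_1,g_2,g_3\in A_n$, possibly repeated, whose $r_n$-balls cover $A_n$. Choose net points $p_j$ with $\|p_j-g_j\|\le r_n$.

Let $z\in W_n$, and take $g\in A'_n$ with $g(z)=0$. Then $g\in B(p_j,2r_n)$ for some $j$. If $p_j(z)=1$, then $z\in Y_n(p_j,2r_n)$, because $f_n$ minimizes $J_n$ on all of $\mathcal H$. If $p_j(z)=0$, then either $g_j(z)\neq p_j(z)$ or $g_j(z)=0$. Therefore

$$W_n\subseteq U_1\cup U_2\cup U_3\ \cup\ \bigcup_{j=0}^3\big(\{p_j\ne g_j\}\cup Y_n(p_j,2r_n)\big).$$

By (1) and (3), each $U_j$ has measure at most $\frac12(D(\eta_n)+\eta_n)$. Lemma 1(b) and (4) now give

$$\Delta_n\le D(\eta_n)+\eta_n+5r_n+4r_n\log^2n,$$

which implies the claim. ∎

The converse holds however ties are broken. It shows that when $D>0$, the convergence in probability proved in [3] is never almost sure.

**Theorem 3.** *For every ERM, almost surely,*

$$\limsup_{n\to\infty}\|f_{n+1}-f_n\|\ge\frac D{20d},\qquad\limsup_{n\to\infty}\Delta_n\ge\frac D{40d}.$$

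*Proof.* Assume $D>0$, and take $\ell,w,v,E$ from Lemma 3. We construct a path of objectives whose minimizer must jump, and show that the data follow this path infinitely often.

*The path.* Define continuous functions on $\overline{\mathcal H}$, with values in $[0,1]$, by

$$a(f)=\rho(f\ne w,\ w=v),\qquad b(f)=\rho(f\ne w,\ w\ne v),\qquad c(f)=\rho(f\ne w\mid E).$$

Lemma 3 says that $c(f)=0$ whenever $I(f)=I^*$, $a(f)=0$ and $b(f)\le\ell$. Fix $0<\epsilon<\ell/3$. By compactness, there is $\delta>0$ such that

$$I(f)\le I^*+\delta,\quad a(f)\le\delta,\quad b(f)\le\ell\quad\Longrightarrow\quad c(f)\le\epsilon.$$

For $0\le t\le2$, let $\Psi_t=(3/\delta)a+b-tc$. Then $\Psi_t(w)=0$ and $\Psi_2(v)\le-1$. The inequality $\Psi_t(f)\le\epsilon$ forces $a(f)\le\delta$ and $b(f)\le\epsilon+2c(f)$. So every $f$ with $I(f)\le I^*+\delta$ and $\Psi_t(f)\le\epsilon$ satisfies

$$b(f)>\ell\qquad\text{or}\qquad\big(c(f)\le\epsilon\ \text{ and }\ b(f)\le3\epsilon\big).\tag{5}$$

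Since $\mathbf 1\{f\ne w\}=(1-2w)(f-w)$, we can write $\Psi_t(f)=\int h_t(f-w)\,d\rho$, where $h_t$ is bounded and affine in $t$. Set $\kappa_t=\int h_t\,d\rho$ and $\tilde h_t=h_t-\kappa_t$.

*The data follow the path.* We use a change of measure, as in proofs of the functional law of the iterated logarithm. Put $C_1=2C_0\sqrt{2d}$ and $R=2C_1/\epsilon$. For $N\le n\le2N$, write $t(n)=2(n-N)/N$. Let $F_N$ be the event

$$\Big|L_n(f)-nI(f)-R\sqrt N\int\tilde h_{t(n)}f\,d\rho\Big|\le C_1\sqrt N\qquad\text{for all }f\in\mathcal H,\ N\le n\le2N.$$

For large $N$, let $\mathbb Q$ be the law of independent points $z_0,\dots,z_{2N-1}$ whose densities with respect to $\rho$ are

$$1+RN^{-1/2}\tilde h_0\quad(i<N),\qquad 1+RN^{-1/2}(\tilde h_2-\tilde h_0)\quad(N\le i<2N).$$

The expression defining $F_N$ is $|L_n(f)-\mathbb E_{\mathbb Q}L_n(f)|$, and its supremum over $f$ is a $\mathbb Q$-submartingale. Doob's inequality and (F4) give $\mathbb Q(F_N)\ge1/2$.

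Also $\mathbb E(d\mathbb Q/d\mathbb P)^2\le(1+C/N)^{2N}\le e^{2C}$, with $C$ independent of $N$. By Cauchy–Schwarz, $\mathbb P(F_N)\ge e^{-2C}/4$. Thus $F_N$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the data, so by the Hewitt–Savage law it has probability one.

*The jump.* Suppose $F_N$ holds, with $N$ large. Compare $f_n$ with a sequence in $\mathcal H$ converging to some $g\in M$. With $t=t(n)$, we get

$$(n-R\sqrt N\kappa_t)\big(I(f_n)-I^*\big)+R\sqrt N\big(\Psi_t(f_n)-\Psi_t(g)\big)\le2C_1\sqrt N.$$

The first term is nonnegative, so $\Psi_t(f_n)\le\Psi_t(g)+\epsilon$.

Taking $g=w$ and using (3), we see that $f_n$ satisfies (5) for all $N\le n\le2N$, and that $b(f_N)\le\epsilon$. Taking $g=v$ gives $c(f_{2N})\ge(1-\epsilon)/2>\epsilon$, whence $b(f_{2N})>\ell$. At some step, therefore, $b(f_n)\le3\epsilon$ and $b(f_{n+1})>\ell$. For that step, $\|f_{n+1}-f_n\|>\ell-3\epsilon$. Letting $\epsilon\downarrow0$ along a sequence proves the first claim.

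*From jumps to instability.* If $f_{n+1}$ minimizes $L_n$, then $\Delta_n\ge\rho(f_n=1,f_{n+1}=0)$ by (2). Otherwise

$$L_{n+1}(f_n)\le L_n(f_n)+1\le L_n(f_{n+1})\le L_{n+1}(f_{n+1}),$$

so $f_n$ minimizes $L_{n+1}$, and $\Delta_{n+1}\ge\rho(f_{n+1}=1,f_n=0)$. In both cases, (1) and (3) give

$$\max(\Delta_n,\Delta_{n+1})\ge\tfrac12\|f_{n+1}-f_n\|-o(1).$$

This proves the second claim. ∎

*Proof of Theorem 1.* The bounds follow from Theorems 2 and 3. If $D=0$, the algorithm is stable by Theorem 2, and $f_n$ converges by (3), so all four statements hold. If $D>0$, all four fail by Theorem 3. ∎

## A Remarks: assumptions

We use the recurrence of centred lattice walks with bounded steps in dimensions one and two, and their transience in higher dimensions.

- **The upper bound is attained.** Give three points mass $D/2$ each, where $0<D\le2/3$, and put any remaining mass on a further point. Let $\mathcal H$ consist of the indicators of the three pairs. The differences of the three counts form a centred planar walk, so all hypotheses tie infinitely often. At those times $\Delta_n=D$.

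- **The factor $1/d$ is necessary.** Take $d$ disjoint pairs of points, each point of mass $D/(2d)$. Let $\mathcal H$ consist of the indicators of the sets made of one point from each pair. With $\pi=0$, $\Delta_n$ is $D/(2d)$ times the number of pairs whose two counts are equal. Three pairs tie simultaneously only finitely often, so $\limsup\Delta_n\le D/d$. For $d=2$, all four hypotheses tie infinitely often, so "five" in Lemma 1 is optimal.

- **The conditioning on $S_n$ matters.** For a symmetric ERM, $\mathbb E\Delta_n=\mathbb EI(f_n)-\mathbb E\min L_{n+1}/(n+1)$. By (F4) this is $O(\sqrt{d/n})$, whatever $D$ is.

- **Some rule for ties is needed in Theorem 2.** Let $\rho$ be uniform on $[0,1)\cup[2,3)$. For each dyadic interval $T\subsetneq[0,1)$, let $f_T$ be the indicator of $([0,1)\setminus T)\cup[2,2+|T|^{1/10})$. This is a VC class with excess risks $(|T|^{1/10}-|T|)/2$, so $D=0$.

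  By (3), eventually all $f_T\in A_n$ have $|T|<n^{-4}$. By Borel–Cantelli, eventually no such interval contains two points of $S_n$. Thus $\min L_n\ge k_n-1$, where $k_n$ counts the points of $S_n$ in $[0,1)$. If $z_n\in[0,1)$, a short enough $T\ni z_n$ has $L_{n+1}(f_T)\le k_n$, so some minimizer of $L_{n+1}$ vanishes at $z_n$. An ERM that prefers such minimizers has $\liminf\Delta_n\ge1/2$.

- **The Glivenko–Cantelli property for $\rho$ alone does not give Theorem 3.** Let $\mathbb P(x)\propto(x+1)^{-3/2}$ on $\{0,1,2,\dots\}$. Let the label be $1$ with probability $1/2$ at $x=0$, and $1/4$ elsewhere. As classifiers, take the indicators of finite subsets of $\{1,2,\dots\}$, and the indicator of $\{0\}$. The class is Glivenko–Cantelli because $Z$ is countable, and $D=\mathbb P(x=0)>0$.

  The best classifier of the first kind improves on the zero classifier at every $x\ge1$ seen exactly once, with label $1$. The number of these points has mean of order $n^{2/3}$, and is of that order almost surely by the bounded differences inequality. The indicator of $\{0\}$ improves on the zero classifier by only $O(\sqrt n\log n)$, so eventually it is never a minimizer. With $\pi=0$, $\Delta_n$ is then at most the mass of those $x\ge1$ whose two label counts are equal. This tends to zero, so the algorithm is stable.

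- **The equivalence fails for real-valued losses.** Let $f$ range over the unit sphere of $\mathbb R^p$, let $z$ be uniform on the $2p$ signed coordinate vectors, and let $V(f,z)=(1-\langle f,z\rangle)/2$. Every hypothesis minimizes the risk. ERM returns the direction of $X_n=\sum_{i<n}z_i$. We have $\Delta_n=1/2$ if $X_n=0$, and $\Delta_n\le1/|X_n|$ if $|X_n|>1$. So ERM is $CV_{on}$ stable exactly when $p\ge3$.

## B Ties, Local Changes and Gaps

Constants in this appendix may depend on $d$.

### B.1 Ties Among Four Balls

Kim and Pollard [12] prove uniqueness of Gaussian maximizers by shifting the process, and [3] uses this idea to compare two balls of a net. We compare four balls, and shift the sampling distribution instead.

**Lemma 4.** *Let $0<\sigma\le1$ and $p_0,\dots,p_3\in\mathcal H$. Suppose that the covariance matrix $\Sigma$ of $(p_j-p_0)_{j=1}^3$ under $\rho$ has all eigenvalues at least $\sigma$. Put $B_j=B(p_j,\sigma/100)$, and for bounded $L:\mathcal H\to\mathbb R$ let*

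$$\Phi(L)=\Big(\inf_{B_j}L-\inf_{B_0}L\Big)_{j=1}^3.$$

*Then, with $s=N^{7/20}$,*

$$\mathbb P\big(|\Phi(L_N)|_\infty\le s\big)\le C\sigma^{-5/2}N^{-3/8}.$$

*Proof.* We may assume that $N$ is large. For $\theta\in\mathbb R^3$, put

$$h_\theta=\sum_{j=1}^3\theta_j\big(p_j-p_0-I(p_j)+I(p_0)\big),\qquad L^\theta(f)=L_N(f)+\sqrt N\int h_\theta f\,d\rho .$$

Then $\int h_\theta\,d\rho=0$, $|h_\theta|\le4|\theta|$, and $\int h_\theta(p_j-p_0)\,d\rho=(\Sigma\theta)_j$. Replacing $f\in B_j$ by $p_j$ changes $\int h_{\theta-\theta'}f\,d\rho$ by at most $4\sigma|\theta-\theta'|/100$. Hence

$$|\Phi(L^\theta)-\Phi(L^{\theta'})|_\infty\ge\Big(\frac1{\sqrt3}-\frac8{100}\Big)\sigma\sqrt N\,|\theta-\theta'|.$$

The events $E_\theta=\{|\Phi(L^\theta)|_\infty\le2s\}$ are therefore disjoint for parameters at distance at least $9s/(\sigma\sqrt N)$. By comparison of volumes, a maximal set with this separation in the ball $|\theta|\le1/8$ has at least $(\sigma\sqrt N/(72s))^3$ elements. So some $\theta$ in that ball satisfies

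$$\mathbb P(E_\theta)\le C\sigma^{-3}N^{-9/20}.$$

Fix it, and note that $|h_\theta|\le1/2$.

Replace each point of $S_N$, independently with probability $N^{-1/2}$, by a draw from $(1+h_\theta)\rho$. The new sample has law $\mathbb Q=((1+N^{-1/2}h_\theta)\rho)^{\otimes N}$. Let $L'$ be its total loss, and $\nu$ the number of replacements. Apply Bernstein's inequality to $\nu$, and (F3) conditionally on the replaced indices. Outside an event of probability $O(1/N)$, both of the following hold:

- $|\nu-\sqrt N|\le s/6$;
- for every $f$, the sums of $f$ over the removed points and over the inserted points are each within $s/6$ of their conditional means.

In that case $\sup_f|L'(f)-L^\theta(f)|\le s/2$, so $|\Phi(L')-\Phi(L^\theta)|_\infty\le s$. Writing $F=\{|\Phi(L_N)|_\infty\le s\}$, we obtain

$$\mathbb Q(F)\le\mathbb P(E_\theta)+O(1/N)\le C\sigma^{-3}N^{-9/20}.$$

Finally, since $h_\theta$ is centred,

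$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^6=\Big(\int(1+N^{-1/2}h_\theta)^{-5}d\rho\Big)^N\le(1+C/N)^N.$$

Hölder's inequality gives $\mathbb P(F)\le C\,\mathbb Q(F)^{5/6}$, as required. ∎

### B.2 Proof of Lemma 1

Let $\alpha=1/(200d)$. For $g_0,\dots,g_3\in\mathcal H$, put $x(z)=(g_j(z)-g_0(z))_{j=1}^3$ and $\Gamma=\int xx^{\top}d\rho$. We first show that almost surely, for all large $n$,

$$\det\Gamma\le n^{-\alpha}\qquad\text{for all }g_0,\dots,g_3\in A_n.\tag{6}$$

Let $N=m^3$ be the largest cube not exceeding $n$, and let $s=N^{7/20}$. Then $n-N\le6N^{2/3}$. Since $7/10>2/3$, (F3) and Borel–Cantelli show that eventually

$$\sup_f|L_n(f)-L_N(f)-(n-N)I(f)|\le s/4 .$$

Compare $g\in A_n$ with a minimizer of $L_N$, and apply (3) to the latter. For large $n$,

$$L_N(g)-\min L_N\le1+s/2+6N^{2/3}\eta_N\le s.\tag{7}$$

Put $\sigma=N^{-\alpha}/4$, and fix a deterministic $(\sigma/100)$-net as in (F2). Suppose that a quadruple violates (6). As $\operatorname{tr}\Gamma\le3$, the least eigenvalue of $\Gamma$ is at least $\frac49\det\Gamma$, which exceeds $\frac32\sigma$ for large $n$.

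Replace each $g_j$ by a net point $p_j$ within $\sigma/100$. Each entry of $\Gamma$ changes by at most $4\sigma/100$, so each eigenvalue changes by at most $12\sigma/100$. By (3), passing to the covariance matrix subtracts a matrix of norm at most $3(\sigma/50+\eta_n)^2=o(\sigma)$. Thus $p_0,\dots,p_3$ satisfy the hypothesis of Lemma 4, and $|\Phi(L_N)|_\infty\le s$ by (7).

The existence of such a quadruple of net points is an event depending only on $S_N$. By Lemma 4 and (F2), its probability is at most

$$C\sigma^{-4d-5/2}N^{-3/8}\le CN^{7d\alpha-3/8}=Cm^{-1.02}.$$

This is summable in $m$, which proves (6).

For (a), suppose five functions in $A_n$ are pairwise more than $r_n$ apart. Their joint values divide $Z$ into 32 cells. Call a cell *heavy* if its measure exceeds $r_n/16=n^{-\alpha/3}$. Any two of the functions differ on 16 cells, hence on a heavy one. Their restrictions to the heavy cells are thus five distinct binary vectors.

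An affine plane contains at most four binary vectors, because it projects injectively onto some two coordinates. So four of the restrictions are affinely independent. For this quadruple, $x$ takes linearly independent integer values $x_1,x_2,x_3$ on three heavy cells. If $\mu_1,\mu_2,\mu_3$ are the measures of those cells, then

$$\det\Gamma\ge\det\sum_{i=1}^3\mu_ix_ix_i^\top=\mu_1\mu_2\mu_3\det(x_1,x_2,x_3)^2>n^{-\alpha},$$

contrary to (6).

For (b), note that on the part of $U_j$ outside the other two sets, $-x$ is the $j$-th coordinate vector. If all three parts had measure greater than $r_n$, then $\det\Gamma\ge r_n^3>n^{-\alpha}$, again contrary to (6). ∎

### B.3 Proof of Lemma 2

We delete points at random, in the spirit of the double-sample argument of Vapnik and Chervonenkis. Deleting only errors of $p$ makes all scores move in the same direction.

We may assume $\mu:=I(p)\ge\epsilon$, since otherwise the event is empty. For a finite sample $S$ and $g\in B(p,\delta)$, define the score

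$$\lambda_S(g)=\sum_{z\in S}\big(p(z)-g(z)\big)-\pi(g),$$

and let

$$Y(S,t)=\{z:\ p(z)=1,\text{ and }g(z)=0\text{ for some }g\in B(p,\delta)\text{ with }\lambda_S(g)>t-1\}.$$

Call such a $g$ a *witness* for $z$. The sets $Y(S,t)$ decrease in $t$. With $\Lambda=\sup_{B(p,\delta)}\lambda_{S_n}$, we have $Y:=Y_n(p,\delta)=Y(S_n,\Lambda)$.

Mark each index $i<n$ independently with probability $q=1/(8\delta n)$. Obtain $S^-$ by deleting the marked points at which $p=1$. Then $\lambda_{S_n}(g)-\lambda_{S^-}(g)$ is the number of deleted points at which $g=0$. Let $Y^-=Y(S^-,\Lambda)$.

No deleted point lies in $Y^-$, since its witness would satisfy $\lambda_{S_n}(g)\ge\lambda_{S^-}(g)+1>\Lambda$.

On the other hand, fix a sample in $G_n$, a point $z\in Y$, and a witness $g$ for it. The functions $g$ and $p$ differ at no more than $2\delta n$ sample points. With probability at least $1-2\delta nq=3/4$, none of these is marked, and then $z\in Y^-$. By Fubini's theorem and Markov's inequality, $\rho(Y^-)\ge\rho(Y)/2$ with conditional probability at least $1/2$. Therefore

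$$\mathbb P\big(G_n\cap\{\rho(Y)\ge\epsilon\}\big)\le2\,\mathbb P\big(\exists t:\ \rho(Y(S^-,t))\ge\epsilon/2\text{ and }Y(S^-,t)\text{ contains no deleted point}\big).$$

Now condition on $S^-$ and on the set of deleted indices, of size $\nu$. The deleted points are i.i.d. from $\rho(\cdot\mid p=1)$. For each $t$ with $\rho(Y(S^-,t))\ge\epsilon/2$, they all miss $Y(S^-,t)$ with probability at most $(1-\epsilon/(2\mu))^\nu$. These events increase with $t$, so their union obeys the same bound. Since $\nu$ is binomial with parameters $n$ and $q\mu$,

$$\mathbb E\big(1-\epsilon/(2\mu)\big)^\nu=(1-q\epsilon/2)^n\le e^{-\epsilon/(16\delta)}.\qquad∎$$

### B.4 Proof of Lemma 3

Choose $u,v\in M$ with $\|u-v\|=D$, and suppose that the lemma is false.

For $w\in M$, consider the functions $f\in[w,v]$ with $\|f-w\|\le\ell$. Choose a countable family of them, containing $w$, for which the union of the sets $\{f\ne w\}$ has the largest possible measure. Call its members the *children* of $w$. This union is almost all of $\{w\ne v\}$, since otherwise the remainder would serve as $E$.

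The descendants of $u$ form a countable family. After fixing representatives and discarding one null set, the following hold everywhere:

- a child agrees with $v$ wherever its parent does;
- for every descendant $w$ and every point $z$, some child of $w$ agrees with $v$ at $z$;
- every descendant is a pointwise limit of elements of $\mathcal H$.

By the last property, the trace of a descendant on finitely many points is also a trace of $\mathcal H$.

Let $k=20d$ and $j=7d$, and draw $x_1,\dots,x_k$ independently from $\rho(\cdot\mid u\ne v)$. Given $T\subseteq\{1,\dots,k\}$ with $|T|=j$, start from $u$. For each $i\in T$ in turn, pass to the first child that agrees with $v$ at $x_i$. The resulting function $w_T$ depends only on $(x_i)_{i\in T}$, agrees with $v$ at those points, and satisfies $\|w_T-u\|\le j\ell=Dj/k$.

With probability at least $(1-j/k)^{k-j}$, therefore, $w_T$ agrees with $u$ at all the other $x_i$. Different sets $T$ for which this happens give different traces. So the expected number of traces of $\mathcal H$ on $x_1,\dots,x_k$ is at least

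$$\binom kj\Big(1-\frac jk\Big)^{k-j}\ \ge\ \frac{(k/j)^j}{k+1}\ =\ \frac{(20/7)^{7d}}{20d+1}\ \ge\ 74^d.$$

The first inequality holds because $j$ is a mode of the binomial law with parameters $k$ and $j/k$. The last uses $(20/7)^7>1554$ and $20d+1\le21^d$. But (F1) allows at most $(20e)^d<55^d$ traces, a contradiction. ∎
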